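# A one-martingale proof of Hannan consistency for unbounded losses under partial monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns prediction with expert advice when the losses are unbounded and the only feedback is the loss of the chosen expert, observed in randomly selected rounds. Allenberg, Auer, Györfi and Ottucsák showed that their algorithm Green is Hannan consistent in this setting if the average squared losses grow slowly enough. We give a short proof of their theorem, for the same algorithm and a larger set of parameters. The regret against an expert is bounded by a single sum, whose terms are controlled through their first two conditional moments.

## 1 Introduction

An on-line algorithm is Hannan consistent [9] if, with probability one, its average loss is asymptotically no worse than that of the best expert. Restricted feedback makes this harder to achieve, because the losses have to be estimated. In the multi-armed bandit problem (Auer *et al.* [2]) only the loss of the chosen expert is seen. In label efficient prediction (Cesa-Bianchi *et al.* [3]) feedback arrives only in some rounds. György and Ottucsák [8] imposed both restrictions together.

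For this combined problem, Allenberg *et al.* [1, Theorem 3] established Hannan consistency with unbounded losses. Their proof divides the regret into three parts and imports a bound for exponential weights from Cesa-Bianchi *et al.* [4]. It then applies Chow's strong law [5] to four martingale difference sequences and sums by parts three times. One of the martingales comes from the quadratic term of a Taylor expansion, so its variance involves fourth powers of the losses. We know of no other proof of the theorem. Neu [12] and Lykouris *et al.* [11] developed the ideas behind Green to obtain small-loss bounds for bounded losses, and V'yugin [14] treated unbounded losses under full information.

The simplification here is to postpone the Taylor expansion until after the martingale has been formed. We compare the algorithm directly with the *mix loss*, the exact increment of the exponential weights potential. The mix loss lies between zero and the largest estimated loss, so bounding its second moment needs no expansion. We expand only inside its conditional mean. The quadratic term and the bias caused by the algorithm's threshold are then predictable quantities, and neither needs a law of large numbers. For each expert, one martingale remains.

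The ingredients are known. The telescoping of the mix loss in Lemma 1 follows de Rooij *et al.* [6, Lemmas 1 and 2], who credit Kalnishkan and Vyugin [10]; see also Györfi and Ottucsák [7, Lemma 1]. The second-order expansion and the bound on the probability removed by the threshold are also used in [1]. The last step is the usual argument for the martingale strong law. Our contribution is the arrangement that lets each ingredient be used once. Apart from elementary inequalities, we use only two textbook facts without proof, and both are stated in Section 6.

## 2 The prediction and monitoring model

There are $N$ experts. Round $t=1,2,\ldots$ proceeds as follows.

1. The environment, which may use the whole past, fixes losses $\ell_{1,t},\ldots,\ell_{N,t}\ge0$.
2. The algorithm draws an expert $I_t$ and incurs the loss $\ell_{I_t,t}$.
3. An independent coin $S_t\in\{0,1\}$ with $\mathbb P(S_t=1)=\varepsilon_t$ is tossed. The algorithm sees $\ell_{I_t,t}$ if $S_t=1$, and nothing otherwise.

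We write $\mathbb E_t$ for conditional expectation given everything that precedes the draw of $I_t$, including the losses of round $t$. Let

$$\widehat L_n=\sum_{t=1}^n\ell_{I_t,t},\qquad L_{i,n}=\sum_{t=1}^n\ell_{i,t},\qquad M_t=\Big(\sum_{i=1}^N\ell_{i,t}^2\Big)^{1/2}.$$

Hannan consistency means that

$$\limsup_{n\to\infty}\frac1n\Big(\widehat L_n-\min_iL_{i,n}\Big)\le0\qquad a.s.$$

## 3 The algorithm

Algorithm Green [1], shown in Figure 1, applies exponential weights to estimated losses. In each round it excludes the experts whose weight is below a threshold.

> **Algorithm Green**
>
> Parameters: $\eta_1\ge\eta_2\ge\cdots>0$, $\;0<\gamma_t\le1/N$, $\;0<\varepsilon_t\le1$.
>
> Start from $\widetilde L_{i,0}=0$. In round $t$:
>
> (1) Set $p_{i,t}=e^{-\eta_t\widetilde L_{i,t-1}}\big/\sum_ke^{-\eta_t\widetilde L_{k,t-1}}$ and $A_t=\{i:p_{i,t}\ge\gamma_t\}$.
>
> (2) Set $\widetilde p_{i,t}=p_{i,t}\big/\sum_{k\in A_t}p_{k,t}$ for $i\in A_t$, and $\widetilde p_{i,t}=0$ for $i\notin A_t$.
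>
> (3) Draw $I_t$ from $(\widetilde p_{1,t},\ldots,\widetilde p_{N,t})$ and toss $S_t$.
>
> (4) Set $\widetilde\ell_{i,t}=\ell_{i,t}/(\varepsilon_t\widetilde p_{i,t})$ if $I_t=i$ and $S_t=1$, and $\widetilde\ell_{i,t}=0$ otherwise.
>
> (5) Set $\widetilde L_{i,t}=\widetilde L_{i,t-1}+\widetilde\ell_{i,t}$.

**Fig. 1.** The algorithm of Allenberg *et al.*

The set $A_t$ is nonempty because $\gamma_t\le1/N$. For $i\notin A_t$ we have $\widetilde\ell_{i,t}=0$, while for $i\in A_t$,

$$\widetilde p_{i,t}\ge p_{i,t}\ge\gamma_t,\qquad \mathbb E_t\big[\widetilde\ell_{i,t}\big]=\ell_{i,t},\qquad \mathbb E_t\big[\widetilde\ell_{i,t}^{\,2}\big]=\frac{\ell_{i,t}^2}{\varepsilon_t\widetilde p_{i,t}}.\tag{1}$$

In particular, $\mathbb E_t[\widetilde\ell_{i,t}]\le\ell_{i,t}$ for every $i$.

## 4 Bounds on the regret

Fix an expert $j$. Define the mix loss $m_t$ and the variable $Y_t$ by

$$m_t=-\frac1{\eta_t}\ln\sum_{i=1}^Np_{i,t}e^{-\eta_t\widetilde\ell_{i,t}},\qquad Y_t=\big(\ell_{I_t,t}-\ell_{j,t}\big)-\big(m_t-\widetilde\ell_{j,t}\big).$$

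**Lemma 1.** *For every $n$,*

$$\widehat L_n-L_{j,n}\le\frac{\ln N}{\eta_n}+\sum_{t=1}^nY_t.$$

*Proof.* Let $F_t(\eta)=-\frac1\eta\ln\big(\frac1N\sum_ie^{-\eta\widetilde L_{i,t}}\big)$, so that $F_0=0$. Since $e^{-F_t(\eta)}$ is the power mean of order $\eta$ of the numbers $e^{-\widetilde L_{i,t}}$, the function $F_t$ is nonincreasing. With $\eta_0=\eta_1$, it follows that

$$m_t=F_t(\eta_t)-F_{t-1}(\eta_t)\le F_t(\eta_t)-F_{t-1}(\eta_{t-1}).$$

Sum over $t$, and then keep only the term $i=j$ in $F_n$:

$$\sum_{t=1}^nm_t\le F_n(\eta_n)\le\widetilde L_{j,n}+\frac{\ln N}{\eta_n}.$$

By the definition of $Y_t$, this is the claim. □

**Lemma 2.** *For every $t$,*

$$\mathbb E_t\big[Y_t^2\big]\le\frac{4M_t^2}{\gamma_t\varepsilon_t}\qquad\text{and}\qquad\mathbb E_t[Y_t]\le d_t\stackrel{\rm def}{=}N\gamma_tM_t+\frac{\eta_tM_t^2}{2\varepsilon_t}.$$

*Proof.* Both $\ell_{I_t,t}$ and $\ell_{j,t}$ lie in $[0,M_t]$. Both $m_t$ and $\widetilde\ell_{j,t}$ lie in $[0,\max_i\widetilde\ell_{i,t}]$, because $e^{-\eta_tm_t}$ is an average of the numbers $e^{-\eta_t\widetilde\ell_{i,t}}$. Hence $Y_t^2\le2M_t^2+2\sum_i\widetilde\ell_{i,t}^{\,2}$, and the first bound follows from (1) and $\gamma_t\varepsilon_t\le1$.

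For the second bound, the inequalities $-\ln u\ge1-u$ and $1-e^{-x}\ge x-x^2/2$, valid for $u>0$ and $x\ge0$, give

$$m_t\ge\sum_{i=1}^Np_{i,t}\Big(\widetilde\ell_{i,t}-\frac{\eta_t}2\widetilde\ell_{i,t}^{\,2}\Big).$$

Therefore, by (1),

$$\mathbb E_t[Y_t]\le\mathbb E_t\big[\ell_{I_t,t}-m_t\big]\le\sum_{i\in A_t}(\widetilde p_{i,t}-p_{i,t})\,\ell_{i,t}+\frac{\eta_tM_t^2}{2\varepsilon_t}.$$

The coefficients in the last sum are nonnegative and add up to $\sum_{i\notin A_t}p_{i,t}\le N\gamma_t$. So the sum is at most $N\gamma_tM_t$. □

## 5 Hannan consistency

**Theorem 1.** *Let $c<\infty$ and $0\le\nu<1$, and suppose that*

$$\max_{1\le i\le N}\frac1n\sum_{t=1}^n\ell_{i,t}^2\le cn^\nu\qquad\text{for all }n.\tag{2}$$

*Run* Green *with $\gamma_t=t^{-\alpha}/N$, $\eta_t=t^{-1+\delta}$ and $\varepsilon_t=\varepsilon_0t^{-\beta}$, where $0<\varepsilon_0\le1$, $\beta\ge0$ and*

$$\nu/2<\alpha<1-\nu-\beta,\qquad0<\delta<1-\nu-\beta.\tag{3}$$

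*Then* Green *is Hannan consistent.*

*Remark 1.* (The original statement) Theorem 3 of [1] assumes that $\delta>0$ and that, for some $\rho>0$,

$$(\nu+\rho)/2\le\alpha\le1,\qquad\alpha+\delta\le1-\nu-\beta-\rho.$$

These conditions imply (3), so Theorem 1 contains that theorem in full. Condition (3) is weaker, since it bounds $\max(\alpha,\delta)$ in place of $\alpha+\delta$. For example, when $\nu=\beta=0$ it admits $\alpha=\delta=1/2$, which the original conditions exclude.

*Remark 2.* (Convergence rate) Let

$$r>\max\Big\{1-\delta,\;\;1+\frac\nu2-\alpha,\;\;\nu+\beta+\delta,\;\;\frac{1+\nu+\alpha+\beta}2\Big\}.$$

Condition (3) says exactly that this maximum is below $1$. The proof below, with the divisors $t$ and $t^2$ replaced by $t^r$ and $t^{2r}$, gives $\limsup_n n^{-r}(\widehat L_n-\min_iL_{i,n})\le0$ almost surely.

## 6 Proof

We use two standard facts (see Williams [13, Chapter 12]).

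- *Martingale convergence in $L^2$.* If $X_t$ are martingale differences with $\sum_t\mathbb E[X_t^2]<\infty$, then $\sum_tX_t$ converges almost surely.
- *Kronecker's lemma.* If $0<b_t\uparrow\infty$ and $\sum_tx_t/b_t$ converges, then $b_n^{-1}\sum_{t\le n}x_t\to0$.

**Proof of Theorem 1.** Group the rounds into blocks $2^k\le t<2^{k+1}$. By (2), for every $s>1+\nu$,

$$\sum_{t=1}^\infty\frac{M_t^2}{t^s}\le Nc\sum_{k=0}^\infty2^{(k+1)(1+\nu)-ks}<\infty,\tag{4}$$

and this bound is deterministic. Lemma 2 and the inequality $M_t\le t^{\nu/2}+M_t^2t^{-\nu/2}$ give

$$\frac{\mathbb E_t[Y_t^2]}{t^2}\le\frac{4N}{\varepsilon_0}\,\frac{M_t^2}{t^{2-\alpha-\beta}},\qquad\frac{d_t}t\le\frac1{t^{1+\alpha-\nu/2}}+\frac{M_t^2}{t^{1+\alpha+\nu/2}}+\frac1{2\varepsilon_0}\,\frac{M_t^2}{t^{2-\delta-\beta}}.$$

By (3), we have $1+\alpha-\nu/2>1$, and each of the three exponents under $M_t^2$ exceeds $1+\nu$. Thus (4) yields

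$$\sum_t\frac{\mathbb E[Y_t^2]}{t^2}<\infty\qquad\text{and}\qquad\sum_t\frac{d_t}t<\infty.$$

The martingale differences $Z_t=Y_t-\mathbb E_t[Y_t]$ satisfy $\mathbb E[Z_t^2]\le\mathbb E[Y_t^2]$, so $\sum_t(Z_t+d_t)/t$ converges almost surely. Since $Y_t\le Z_t+d_t$, Lemma 1 and Kronecker's lemma give

$$\frac1n\big(\widehat L_n-L_{j,n}\big)\le\frac{\ln N}{n^\delta}+\frac1n\sum_{t=1}^n(Z_t+d_t)\longrightarrow0\qquad a.s.$$

This holds for each of the finitely many experts $j$, which proves the theorem. □
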